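# Lower bounds for estimating the derivative of a density from censored data on negatively associated subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the $d$-th derivative of a lifetime density from right censored data, on an interval that ends before the end of follow-up. Each lifetime is independent of its own censoring time, both have unknown bounded densities, and the pairs form a stationary negatively associated sequence of vectors. Over a Besov ball $B^s_{p,q}$ with $s\ge1$ and $(s+1)\min(p,2)>2(d+1)$, the minimax mean integrated squared error is of order $n^{-(s-d)/(2s)}$, against $n^{-2(s-d)/(2s+1)}$ for independent subjects. The lower bound holds even if the lifetimes are i.i.d. and the censoring times are i.i.d. A wavelet estimator attains it, and for $d\ge1$ adaptation to $s$ costs a logarithmic factor, which we determine. For a survival probability the minimax mean squared error is of order $n^{-1/2}$. It is of order $n^{-2/3}$ if all lifetimes and censoring times together form a negatively associated family of scalars. The Kaplan–Meier estimator attains both rates.

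*AMS subject classifications:* primary 62G07, 62N02; secondary 62C20, 60E15.

*Keywords:* Adaptive estimation; Censored data; Density derivative; Kaplan–Meier estimator; Minimax lower bound; Negative association.

## 1. Introduction

Derivatives of a density are needed to locate modes and inflection points and to form scores. Prakasa Rao (1996) estimated them by wavelets from complete data. Block thresholding (Hall, Kerkyacharian, & Picard, 1998; Cai, 1999) makes wavelet estimators adaptive without a logarithmic loss, and Li (2008) carried it over to censored data. For the $d$-th derivative under censoring, Shirazi, Chaubey, Doosti, and Nirumand (2012) state the risk bound $n^{-2(s-d)/(2s+1)}$, with a logarithmic factor when $p<2$. The exponent is the same as for complete data.

In their Remark 3.1, Shirazi et al. connect this bound with the work of Chaubey, Doosti, and Prakasa Rao (2008) on complete negatively associated (NA) samples; see also Kou and Chesneau (2022). Their censoring model takes the whole sequence of lifetimes to be independent of the whole sequence of censoring times. To our knowledge, so does the existing theory for censored NA data. It includes Cai and Roussas (1998) and Wu and Chen (2013) for the Kaplan–Meier estimator, and Shi, Xu, and Xu (2019) for kernel estimators. In that theory the Kaplan–Meier estimator converges at the root-$n$ rate, up to a logarithm.

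The lifetime distribution is identified under much less: it is enough that each lifetime be independent of its own censoring time. We keep this assumption and ask whether independence *between subjects* can be weakened to negative association without changing the exponent.

It cannot, and censoring is the cause. We construct NA subjects whose lifetimes are exactly i.i.d. and whose censoring times are exactly i.i.d., and for whom no estimator of a survival probability has error of smaller order than $n^{-1/4}$. The construction also gives lower bounds for derivatives, and we match them by upper bounds. For bounded lifetime and censoring densities, this determines the minimax rate for all the Besov indices of Shirazi et al. that have $s>d$ and $s\ge1$. We know of no earlier lower bound in this model.

Section 2 collects the facts we use about wavelets and negative association. Section 3 gives the estimator and the main results. Section 4 describes the two examples behind the lower bounds. The proofs are in the Appendix.

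## 2. Preliminaries on wavelets and negative association

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is sufficiently large.

### 2.1. Wavelets and Besov spaces

We use the orthonormal basis of $L^2[0,1]$ due to Cohen, Daubechies, and Vial (1993), with coarsest level $j_*$. Its regularity and number of vanishing moments exceed $s+1$ for every $s$ considered.

Level $j$ has $2^j$ scaling functions $\phi_{jk}$ and $2^j$ wavelets $\psi_{jk}$. Each is supported by an interval of length at most $C2^{-j}$, and has supremum norm and total variation at most $C2^{j/2}$. Away from the endpoints, $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$.

Write $\alpha_{jk}=\int_0^1 f\phi_{jk}$ and $\beta_{jk}=\int_0^1 f\psi_{jk}$. We take as Besov norm

$$
\|f\|_{B^s_{p,q}}=\|\alpha_{j_*\cdot}\|_{\ell_p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_{\ell_p}\big)_{j\ge j_*}\Big\|_{\ell_q},\qquad 1\le p,q\le\infty .
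$$

The wavelet characterization of Sobolev spaces (Cohen, 2003, Chapter 3) gives, for every $j_0\ge j_*$,

$$
\int_0^1 (f^{(d)})^2\le C\Big(2^{2j_0d}\sum_k\alpha_{j_0k}^2+\sum_{j\ge j_0}2^{2jd}\sum_k\beta_{jk}^2\Big). \tag{2.1}
$$

### 2.2. Negative association

**Definition 2.1.** A family $\{W_i\}$ of random variables or vectors is *negatively associated* if

$$
\operatorname{Cov}\big(\varphi(W_i,i\in I),\chi(W_j,j\in J)\big)\le0
$$

for all disjoint finite sets $I,J$ and all bounded, measurable, coordinatewise nondecreasing $\varphi,\chi$.

See Joag-Dev and Proschan (1983) for scalars and Ko, Kim, and Han (2009) for vectors.

Let $P_n$ be the empirical measure of NA vectors $W_1,\dots,W_n$ with common law $P$. If $\varphi$ is nondecreasing, or nonincreasing, with values in $[0,1]$, then $E\exp\{t\sum\varphi(W_i)\}\le\prod E\exp\{t\varphi(W_i)\}$ for all real $t$. Hoeffding's bound therefore holds. With $\|\cdot\|_r$ the $L^r$ norm of a random variable,

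$$
\operatorname{Var}(P_n\varphi)\le\frac1{4n},\qquad \|(P_n-P)\varphi\|_r\le C\sqrt{r/n}\quad(r\ge2). \tag{2.2}
$$

We also use two standard Gaussian identities (see Joag-Dev, Perlman, & Pitt, 1983; Houdré, Pérez-Abreu, & Surgailis, 1998). Let $N,N'$ be independent copies of a nondegenerate centred Gaussian vector with covariance $\Sigma$. For bounded Lipschitz $\Phi,\Psi$,

$$
\operatorname{Cov}(\Phi(N),\Psi(N))=\int_0^1\sum_{a,b}\Sigma_{ab}\,E\big[\partial_a\Phi(N)\,\partial_b\Psi(tN+\sqrt{1-t^2}N')\big]dt. \tag{2.3}
$$

Let $E_t$ denote expectation under the centred Gaussian law with covariance $t\Sigma+(1-t)\Sigma^0$. For smooth bounded $\Phi$ with bounded first and second derivatives,

$$
E_1\Phi-E_0\Phi=\frac12\int_0^1\sum_{a,b}(\Sigma-\Sigma^0)_{ab}\,E_t\,\partial_a\partial_b\Phi\,dt. \tag{2.4}
$$

## 3. Thresholding estimator of the $d$-th derivative and optimal rates

Subject $i$ has a positive lifetime $X_i$ and a positive censoring time $Y_i$. We observe

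$$
Z_i=\min(X_i,Y_i),\qquad \delta_i=I(X_i\le Y_i),\qquad 1\le i\le n,
$$

and scale time so that estimation takes place on $[0,1]$. Fix $A>0$ and $0<\eta<1$. Let $\mathcal N$ be the set of laws of strictly stationary sequences $W_i=(X_i,Y_i)$ that satisfy the following conditions.

- **(C1)** For each $i$, $X_i$ and $Y_i$ are independent, with unknown distribution functions $F,G$ and densities $f,g$.
- **(C2)** $f,g\le A$ on $[0,1]$, and $P(Z_1>1)\ge\eta$.
- **(C3)** The vectors $W_1,W_2,\dots$ are NA.

We consider two subclasses, both of which contain the classical independent model.

- In $\mathcal N_{\rm iid}$, the sequence $\{X_i\}$ is i.i.d. and the sequence $\{Y_i\}$ is i.i.d.
- In $\mathcal N_{\rm full}$, the scalar family $\{X_1,Y_1,X_2,Y_2,\dots\}$ is NA.

Put $H_n(t)=n^{-1}\sum I(Z_i\le t)$ and $H^1_n(t)=n^{-1}\sum\delta_iI(Z_i\le t)$, and let $H,H^1$ be their expectations. The Kaplan–Meier estimator, in a form that allows ties, is

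$$
1-\hat F(t)=\prod_{x\le t}\big(1-\hat\Lambda\{x\}\big),\qquad d\hat\Lambda(x)=\frac{dH_n^1(x)}{1-H_n(x-)} .
$$

Let $\hat\alpha_{jk}=\int_0^1\phi_{jk}\,d\hat F$ and $\hat\beta_{jk}=\int_0^1\psi_{jk}\,d\hat F$. For $j\ge j_0\ge j_*$ define

$$
r_j=(2d+3)(j-j_0+1),\qquad \sigma_j=(r_j/n)^{1/4}+2^j(r_j/n)^{1/2},\qquad t_j=C_12^{-j/2}\sigma_j .
$$

Here $C_1$ is a sufficiently large constant that depends only on $A$, $\eta$ and the basis. Thresholds that grow with $j-j_0$ go back to Delyon and Juditsky (1996). Our estimator is

$$
\hat f^{(d)}=\sum_k\hat\alpha_{j_0k}\phi^{(d)}_{j_0k}+\sum_{j\ge j_0}\sum_k\operatorname{sgn}(\hat\beta_{jk})\big(|\hat\beta_{jk}|-t_j\big)_+\psi_{jk}^{(d)} . \tag{3.1}
$$

The sum is finite because $|\hat\beta_{jk}|\le C2^{j/2}$.

Fix an integer $d\ge0$, indices $p,q\in[1,\infty]$ and a radius $M>0$. For an estimator $T_n$ and a class of laws $\mathcal P$, write

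$$
\mathcal R(T_n;\mathcal P,s)=\sup\Big\{E\int_0^1(T_n-f^{(d)})^2:\ \text{the law is in }\mathcal P,\ \|f\|_{B^s_{p,q}}\le M\Big\}.
$$

We assume

$$
s\ge1,\qquad (s+1)\min(p,2)>2(d+1). \tag{3.2}
$$

For $p\ge2$ the second inequality just says $s>d$.

**Theorem 3.1.** *Assume (3.2).*

(i) *The estimator (3.1) with $2^{j_0}\asymp n^{1/(4s)}$ satisfies*
$$\mathcal R(\hat f^{(d)};\mathcal N,s)\le Cn^{-(s-d)/(2s)}.$$

(ii) *Every estimator $T_n$ satisfies*
$$\mathcal R(T_n;\mathcal N_{\rm iid},s)\ge cn^{-(s-d)/(2s)}.$$

**Theorem 3.2.** *Assume (3.2) and $d\ge1$.*

(i) *The estimator (3.1) with $j_0=j_*$, which does not use $s,p,q$ or $M$, satisfies*
$$\mathcal R(\hat f^{(d)};\mathcal N,s)\le C(\log n/n)^{(s-d)/(2s)}.$$

(ii) *If $\mathcal R(T_n;\mathcal N_{\rm iid},s')=O(n^{-(s-d)/(2s)-\nu})$ for some $s'>s$ and $\nu>0$, then*
$$\mathcal R(T_n;\mathcal N_{\rm iid},s)\ge c(\log n/n)^{(s-d)/(2s)}.$$

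**Theorem 3.3.** (i) *For fixed $t\in(0,1)$,*

$$
\inf_{T_n}\sup_{\mathcal P}E\big(T_n-F(t)\big)^2\asymp
\begin{cases}n^{-1/2},&\mathcal P=\mathcal N\text{ or }\mathcal N_{\rm iid},\\ n^{-2/3},&\mathcal P=\mathcal N_{\rm full}.\end{cases}
$$

*The Kaplan–Meier estimator attains these rates. The lower bounds remain true when $f$ and $g$ are required to be infinitely differentiable.*

(ii) *Under (3.2), every estimator satisfies $\mathcal R(T_n;\mathcal N_{\rm full},s)\ge cn^{-2(s-d)/(3s)}$.*

**Remark 3.1.** In $\mathcal N_{\rm iid}$ the uncensored lifetimes would be an ordinary i.i.d. sample, so the whole loss is due to censoring. The reason is that $\delta_i$ decreases in $X_i$ and increases in $Y_i$, so (2.2) does not apply to it. For two mutually independent NA sequences one can change the sign of every $X_i$, which makes $\delta_i$ monotone. Under (C3) this is not possible.

It also matters that $G$ is unknown. If it is known, then $1-(1-H_n(t))/(1-G(t))$ has mean squared error $O(1/n)$ throughout $\mathcal N$.

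**Remark 3.2.** For $d\ge1$ the exponent $(s-d)/(2s)$ increases strictly with $s$. Theorem 3.2(ii) therefore applies to every estimator that is within logarithmic factors of optimal on some smoother ball. In this model no choice of blocks or thresholds removes the logarithm, even for $p\ge2$.

**Remark 3.3.** Theorem 3.3(ii) rules out the rate for independent subjects in $\mathcal N_{\rm full}$ whenever $s>1$. We do not determine the exact rate for densities and their derivatives in this subclass. As is usual for minimax bounds, all our least favourable laws depend on $n$.

## 4. Two examples

Both examples conceal a change in $f$ behind a random transfer of mass across the diagonal $x=y$. That dependence between $X$ and $Y$ can imitate a change of marginals is the classical observation of Tsiatis (1975) and Peterson (1976). Here the dependence is driven by a slowly varying latent process and averages to zero, so (C1) holds exactly. The work lies in making the subjects NA, for which we adapt the Gaussian method of Joag-Dev et al. (1983).

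Let $f_0,g_0$ be exponential densities with rates so small that (C2) holds with $A/2$ in place of $A$, and $f_0$ has norm at most $M/2$ in the Besov spaces concerned. The rate of $g_0$ may be any sufficiently small fixed number, so the censoring can be light.

Fix compact intervals $I_0\subset I_1\subset I_2\subset(0,1)$, each in the interior of the next. Fix smooth functions $\vartheta_1,\vartheta_2$ with values in $[0,1]$ such that

- $\vartheta_1=1$ on $I_1$, and $\vartheta_1$ is supported in $I_2$;
- $\vartheta_2=1$ on $I_2$, and $\vartheta_2$ has compact support in $(0,1)$.

We shall choose a small $b>0$ and then a much smaller $c_0>0$. The constants $c,C$ in the constructions do not depend on these two numbers.

For small $\varepsilon>0$, call a $C^1$ function $h$ *$\varepsilon$-admissible* if

$$
\operatorname{supp}h\subset I_0,\qquad\int h=0,\qquad\|h\|_\infty\le c_0\varepsilon,\qquad\|h'\|_\infty\le c_0 .
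$$

With bars denoting survival functions, put

$$
f_1=f_0+h,\qquad \bar G_1=\bar F_0\bar G_0/\bar F_1,\qquad R=f_1\bar G_1-f_0\bar G_0 .
$$

The function $g_1=-\bar G_1'$ equals $g_0$ outside $I_0$, and $|g_1-g_0|\le Cc_0\varepsilon$. Hence $f_1,g_1$ are densities satisfying (C2). Also $R$ is supported in $I_0$, with $|R|\le Cc_0\varepsilon$ and $|R'|\le Cc_0$.

Fix a smooth $w$ supported in $[-1,1]$ with $w(0)=0$ and $w'(0)=1$, and define

$$
\Gamma(x,y)=\varepsilon R(x)\,w\Big(\frac{y-x}{\varepsilon}\Big),\qquad\gamma=\partial_x\partial_y\Gamma .
$$

Then

$$
\operatorname{supp}\Gamma\subset I_1^2\cap\{|x-y|\le\varepsilon\},\qquad|\partial_x\Gamma|+|\partial_y\Gamma|\le Cc_0\varepsilon,\qquad|\gamma|\le Cc_0, \tag{4.1}
$$

and both marginals of $\gamma$ vanish.

A joint density $k$ gives $(Z,\delta)$ the subdensities $\int_t^\infty k(t,y)dy$ and $\int_t^\infty k(x,t)dx$. For $k=\gamma$ these integrals equal $-\partial_x\Gamma(t,t)=R(t)$ and $-\partial_y\Gamma(t,t)=-R(t)$. They take the same values for $k=f_1\otimes g_1-f_0\otimes g_0$, because $\bar F_1\bar G_1=\bar F_0\bar G_0$. Hence

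$$
f_1\otimes g_1-\gamma\ \text{ and }\ f_0\otimes g_0\ \text{ induce the same law of }(Z,\delta). \tag{4.2}
$$

Finally, let $\rho=1-1/n$ and $\kappa=1/(10n)$. Let $\{\zeta_i\}$ be a centred Gaussian sequence with covariances $\rho^{|i-j|}$. By its autoregressive representation, the covariance matrix $\Sigma_\zeta$ of its first $n$ terms satisfies

$$
\mathbf 1^{\top}\Sigma_\zeta^{-1}\mathbf 1=1+(n-1)\frac{1-\rho}{1+\rho}\le2 . \tag{4.3}
$$

Each example defines two laws, indexed by $\omega\in\{0,1\}$. We write $Q_\omega$ for the resulting law of $(Z_i,\delta_i)_{i\le n}$.

**Example 1.** Let $1\le\lambda\le\log n$ and $\varepsilon=(\lambda^2/n)^{1/4}$, and let $h$ be $\varepsilon$-admissible.

Take $\xi_i$ i.i.d. $N(0,1-\kappa)$. Take a centred Gaussian sequence $\{S_i\}$ with unit variances and covariances $-\kappa\rho^{|i-j|}$ for $i\ne j$; it exists by diagonal dominance. Let $\xi,S,\zeta$ be independent, and set

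$$
U_i=\frac{S_i+\xi_i+\sqrt\kappa\,\zeta_i}{\sqrt2},\qquad V_i=\frac{S_i-\xi_i-\sqrt\kappa\,\zeta_i}{\sqrt2}.
$$

For $i\neq j$, the only nonzero covariances between $(U_i,V_i,\xi_i)$ and $(U_j,V_j,\xi_j)$ are

$$
\operatorname{Cov}(U_i,V_j)=\operatorname{Cov}(V_i,U_j)=-\kappa\rho^{|i-j|}. \tag{4.4}
$$

Write $\langle x\rangle=\max(-1,\min(x,1))$, and define

$$
\tau(u,v,z)=\Big\langle\frac{z-(\langle u\rangle-\langle v\rangle)/\sqrt2}{\lambda\sqrt\kappa}\Big\rangle,\qquad\mu=E\,\tau(U_1,V_1,\xi_1+\lambda\sqrt\kappa).
$$

We show in the Appendix that $\mu\ge c$. Put

$$
\Omega=b\,\vartheta_2(x)\vartheta_2(y),\qquad\Gamma_\pm=b^2\varepsilon^2\vartheta_1(x)\vartheta_1(y)\tanh\Big(\frac{y-x}\varepsilon\Big)\pm\frac{\Gamma}{2\mu},
$$

$$
L_\pm(u,v,z)=-\langle u\rangle\,\partial_x\Omega-\langle v\rangle\,\partial_y\Omega+\tau(u,v,z)\,\partial_x\partial_y\Gamma_\pm .
$$

Take two independent copies $(U^\pm,V^\pm,\xi^\pm)$ of the latent sequence. Given these, let the $W_i$ be independent with densities

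$$
k_i=f_\omega\otimes g_\omega-\omega\gamma+\sum_\pm L_\pm\big(U_i^\pm,V_i^\pm,\xi_i^\pm\pm\omega\lambda\sqrt\kappa\big). \tag{4.5}
$$

**Proposition 4.1.** *For suitable $b,c_0$, the two laws of Example 1 belong to $\mathcal N_{\rm iid}$, have marginal densities $(f_\omega,g_\omega)$, and satisfy $\int(dQ_1/dQ_0)^2dQ_0\le e^{5\lambda^2}$.*

**Example 2.** Let $\varepsilon=n^{-1/3}$, and let $h$ be $\varepsilon$-admissible.

Now let $\{(U_i,V_i)\}$ be a Gaussian sequence, independent of $\zeta$, in which $U_i$ and $V_i$ are independent standard normal variables for each $i$. For $i\neq j$, all four covariances between $(U_i,V_i)$ and $(U_j,V_j)$ equal $-\kappa\rho^{|i-j|}$. This sequence also exists by diagonal dominance.

Put $m=\tanh'$, $\bar m=Em(U_1)$ and $\bar a=E\tanh(\zeta_1+1)>0$. Define

$$
f^u=f_\omega-b\tanh(u)\,\vartheta_2',\qquad g^v=g_\omega-b\tanh(v)\,\vartheta_2',\qquad\tau_\omega(z)=\frac{\tanh(z+\omega)/\bar a-\omega}{\bar m^2}.
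$$

Given the latent variables, let the $W_i$ be independent with densities $k(U_i,V_i,\zeta_i)$, where

$$
k(u,v,z)=f^u\otimes g^v+m(u)m(v)\tau_\omega(z)\,\gamma . \tag{4.6}
$$

**Proposition 4.2.** *For suitable $b,c_0$, the two laws of Example 2 belong to $\mathcal N_{\rm full}$ and have marginal densities $(f_\omega,g_\omega)$. The total variation distance between $Q_0$ and $Q_1$ is at most $0.91$.*

## Appendix. Proofs

We first prove the upper bounds, then the two propositions, and finally the lower bounds.

### A.1. Kaplan–Meier integrals

**Lemma A.1.** *Let $r\ge2$ and $e_r=(r/n)^{1/4}$. The following bounds hold in $\mathcal N$, with $C$ depending only on $A$ and $\eta$.*

(a) $\big\|\sup_{t\le1}|\hat F(t)-F(t)|\big\|_r\le Ce_r$.

(b) *If $I\subset[0,1]$ is an interval and $v\in C^1(I)$ satisfies $\sup_I|v|+\int_I|v'|\le1$, then*
$$\Big\|\int_Iv\,d(\hat F-F)\Big\|_r\le C(|I|e_r+e_r^2).$$

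*Proof.* We may assume $e_r\le1$. Put

$$
D=H_n^1-H^1,\qquad\Delta_0=\sup_{[0,1]}|H_n-H|,\qquad\Delta=\Delta_0+\sup_{[0,1]}|D| .
$$

For $J=(a,a']\subset[0,1]$, the set $\{x\in J,\ x\le y\}$ lies between $J\times(a',\infty)$ and $J\times(a,\infty)$. Each of these two sets is a difference of two upper quadrants, and their probabilities differ by at most $A^2|J|^2$. By (2.2),

$$
\|D(J)\|_r\le A^2|J|^2+Ce_r^2 .
$$

Cutting an arbitrary interval $J$ into $\lceil|J|/e_r\rceil$ equal pieces gives

$$
\|D(J)\|_r\le C(|J|e_r+e_r^2). \tag{A.1}
$$

Cut $(0,1]$ into $K=\lceil1/e_r\rceil$ equal cells $J_l$. By monotonicity,

$$
\sup|D|\le\sum_l|D(J_l)|+\frac AK,\qquad\Delta_0\le\max_l|(H_n-H)(l/K)|+\frac{2A}K. \tag{A.2}
$$

The event $\{Z>t\}$ is an upper quadrant. Bounding the maximum by a sum, we obtain $\|\Delta\|_r\le Ce_r$ for every $r\ge2$.

Let $\Lambda=-\log(1-F)$, so that $d\Lambda=dH^1/(1-H)$. On $\{\Delta_0\le\eta/2\}$ we have, for $t\le1$,

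$$
\Big|\hat\Lambda(t)-\Lambda(t)-\int_0^t\frac{dD}{1-H}\Big|\le\frac{2\Delta_0}{\eta^2}.
$$

On the same event the jumps of $\hat\Lambda$ in $[0,1]$ are at most $4\Delta_0/\eta$ and sum to at most $2/\eta$. Hence

$$
|1-\hat F(t)-e^{-\hat\Lambda(t)}|\le\sum_{x\le1}\hat\Lambda\{x\}^2\le C\Delta_0 .
$$

It follows that

$$
|\hat F(t)-F(t)|\le\Big|\int_0^t\frac{dD}{1-H}\Big|+C\Delta_0, \tag{A.3}
$$

and this is trivially true when $\Delta_0>\eta/2$. Integration by parts gives $\sup_{[0,1]}|\hat F-F|\le C\Delta$, which proves (a).

For (b), write $d\hat F=\hat\ell\,dH_n^1$ and $dF=\ell\,dH^1$, where

$$
\hat\ell(x)=\frac{1-\hat F(x-)}{1-H_n(x-)},\qquad\ell=\frac{1-F}{1-H}=\frac1{1-G}.
$$

On $\{\Delta\le\eta/2\}$ we have $\sup_{[0,1]}|\hat\ell-\ell|\le C\Delta$ and $H_n^1(I)\le A|I|+2\Delta$. On the complement, the integral in (b) is at most $2\le C\Delta^2$ in absolute value. In both cases,

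$$
\Big|\int_Iv\,d(\hat F-F)\Big|\le\Big|\int_Iv\ell\,dD\Big|+C(|I|\Delta+\Delta^2).
$$

The function $v\ell$ has supremum and variation at most $C$. Integration by parts, Minkowski's inequality and (A.1) bound the $L^r$ norm of the first term by $C(|I|e_r+e_r^2)$. Finally, $\|\Delta^2\|_r=\|\Delta\|_{2r}^2\le Ce_r^2$. □

### A.2. Upper bounds in Theorems 3.1 and 3.2

By Hölder's inequality we may replace $p$ by $\min(p,2)$. Then $\|\beta_{j\cdot}\|_{\ell_p}\le M2^{-j(s+1/2-1/p)}$.

By Lemma A.1(b) we can choose $C_1$ so that $\|\hat\beta_{jk}-\beta_{jk}\|_{r_j}\le t_j/2$. This gives

$$
E\big(|\hat\beta_{jk}-\beta_{jk}|-t_j\big)_+^2\le t_j^{2-r_j}E|\hat\beta_{jk}-\beta_{jk}|^{r_j}\le t_j^22^{-r_j}.
$$

The error of a soft-thresholded coefficient is at most $\min(|\beta_{jk}|,2t_j)+(|\hat\beta_{jk}-\beta_{jk}|-t_j)_+$. Also $\min(\beta^2,t^2)\le t^{2-p}|\beta|^p$. By (2.1), the risk is at most $C(B_1+B_2+B_3)$, where

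$$
B_1=2^{2j_0d}\sum_kE(\hat\alpha_{j_0k}-\alpha_{j_0k})^2,\qquad B_2=\sum_{j\ge j_0}2^{2jd}\sigma_j^22^{-r_j},
$$

$$
B_3=\sum_{j\ge j_0}2^{2jd}\min\big(\sigma_j^2,\ \sigma_j^{2-p}2^{-jsp}\big).
$$

*Bound for $B_1$ and $B_2$.* In both theorems $2^{j_0}\le Cn^{1/(4s)}\le Cn^{1/4}$. Hence $\sigma_{j_0+l}\le Cn^{-1/4}2^l\sqrt{1+l}$. Using Lemma A.1(b) with $r=2$ for $B_1$, we get

$$
B_1+B_2\le C2^{2j_0d}n^{-1/2}\Big(1+\sum_{l\ge0}(1+l)2^{-l}\Big)\le Cn^{-(s-d)/(2s)}.
$$

*Bound for $B_3$.* For Theorem 3.1, put $\varepsilon=n^{-1/4}$ and $j_1=j_0$. For Theorem 3.2, put $\varepsilon=(\log n/n)^{1/4}$ and choose $j_1$ with $2^{-j_1s}\asymp\varepsilon$.

In both cases $2^{j_1}\varepsilon\le C$ and $\sigma_{j_1+l}\le C\varepsilon2^l\sqrt{1+l}$. By (3.2), the levels $j\ge j_1$ contribute at most

$$
C2^{2j_1d}\varepsilon^2\sum_{l\ge0}(1+l)2^{-l\{(s+1)p-2(d+1)\}}\le C\varepsilon^{2(s-d)/s}.
$$

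Levels $j<j_1$ occur only in Theorem 3.2. There $\sigma_j\le C\varepsilon$ and $d\ge1$, so these levels also contribute at most $C2^{2j_1d}\varepsilon^2$. □

### A.3. Upper bounds in Theorem 3.3

For $\mathcal N$ and $\mathcal N_{\rm iid}$, use Lemma A.1(a).

For $\mathcal N_{\rm full}$, let $t\le1$ and cut $(0,t]$ into $K=\lceil n^{1/3}\rceil$ equal cells $J_l=(a_{l-1},a_l]$. The function $I(x\le t,\ x\le y)$ lies between

$$
v^-=\sum_lI(x\in J_l,\ y>a_l)\qquad\text{and}\qquad v^+=\sum_lI(x\in J_l,\ y>a_{l-1}),
$$

and $P(v^+-v^-)\le A/K$.

Let $v$ be either of $v^\pm$. It is nonincreasing in $x$ and nondecreasing in $y$. In each variable it is constant on each of the cells $J_1,\dots,J_K,(t,\infty)$. Put $v_1(x)=Ev(x,Y_1)$ and $v_2(y)=Ev(X_1,y)$, and let $\varphi$ be the indicator of an upper quadrant.

For a cell $J$ and $i\ne j$, the function $I(X_i>\sup J)+I(X_i\in J)\varphi(W_j)$ is nondecreasing in $(X_i,X_j,Y_j)$. By scalar negative association, its covariance with $\chi(Y_i)$ is nonpositive for every bounded nondecreasing $\chi$. Its first summand is independent of $Y_i$, so

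$$
E\big[I(X_i\in J)\{\chi(Y_i)-E\chi(Y_i)\}\varphi(W_j)\big]\le0 .
$$

Take $\chi=v(x,\cdot)$ with $x\in J$ and sum over the cells. Then repeat the argument with the two coordinates exchanged. This yields

$$
\operatorname{Cov}(v_2(Y_i),\varphi(W_j))\le\operatorname{Cov}(v(W_i),\varphi(W_j))\le\operatorname{Cov}(v_1(X_i),\varphi(W_j)).
$$

Summing over $i\neq j$ and restoring the diagonal terms gives

$$
\operatorname{Cov}(P_nv_2,P_n\varphi)-\frac1n\le\operatorname{Cov}(P_nv,P_n\varphi)\le\operatorname{Cov}(P_nv_1,P_n\varphi)+\frac1n .
$$

The functions $v_1,v_2,\varphi$ are monotone. By (2.2) and the Cauchy–Schwarz inequality, $|\operatorname{Cov}(P_nv,P_n\varphi)|\le2/n$. Since $v$ is a signed sum of $2K$ quadrant indicators, $\operatorname{Var}(P_nv)\le4K/n$. Thus, uniformly in $t\le1$,

$$
\|D(t)\|_2\le4\sqrt{K/n}+A/K\le Cn^{-1/3}.
$$

The second inequality of (A.2), with the present $K$, gives $E\Delta_0^2\le C(K/n+K^{-2})\le Cn^{-2/3}$. Integration by parts in (A.3) and Minkowski's inequality now give $\|\hat F(t)-F(t)\|_2\le Cn^{-1/3}$. □

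### A.4. Proof of Proposition 4.1

*The mean of $\tau$.* The function $\tau$ is odd. For $a\in\{-1,0,1\}$ it follows that

$$
E\tau(U_1,V_1,\xi_1+a\lambda\sqrt\kappa)=a\mu .
$$

Consider the event $\{|S_1|\le1/2,\ |\xi_1|\le1/4,\ 0\le\zeta_1\le1\}$, whose probability is bounded below. On it $|U_1|,|V_1|\le1$, so

$$
\tau(U_1,V_1,\xi_1+\lambda\sqrt\kappa)-\tau(U_1,V_1,\xi_1)=\langle1-\zeta_1/\lambda\rangle-\langle-\zeta_1/\lambda\rangle=1 .
$$

This difference is always nonnegative. Hence $\mu\ge c$.

*One-sided bounds.* On the support of $\Gamma$ we have $\vartheta_1(x)\vartheta_1(y)=1$ and $\tanh'((y-x)/\varepsilon)\ge0.4$. Take $c_0\le cb^2$ with $c$ small. By (4.1), the term $b^2\varepsilon\,\vartheta_1(x)\vartheta_1(y)\tanh'((y-x)/\varepsilon)$ then dominates both first derivatives of $\Gamma/(2\mu)$. Consequently

$$
\partial_x\Gamma_\pm\le Cb^2\varepsilon^2,\qquad\partial_y\Gamma_\pm\ge-Cb^2\varepsilon^2,\qquad|\partial_x\partial_y\Gamma_\pm|\le Cb^2, \tag{A.4}
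$$

and $\Gamma_\pm$ vanishes outside $I_2^2$.

*Marginal laws.* The terms added to $f_\omega\otimes g_\omega$ in (4.5) integrate to zero, are supported in $(0,1)^2$, and are bounded by $Cb$. So $k_i$ is a density when $b$ is small. Its expectation is

$$
f_\omega\otimes g_\omega-\omega\gamma+\omega\mu\,\partial_x\partial_y(\Gamma_+-\Gamma_-)=f_\omega\otimes g_\omega ,
$$

which proves (C1). Stationarity is inherited from the latent sequence.

The marginal $\int k_i(x,y)dy$ depends on the latent variables only through $(U_i^+,U_i^-)$. These pairs are i.i.d. by (4.4), so the $X_i$ are i.i.d. The same argument with $(V_i^+,V_i^-)$ applies to the $Y_i$.

*Negative association.* Almost everywhere,

$$
\partial_u\tau=-\theta I(|u|<1),\qquad\partial_v\tau=\theta I(|v|<1),
$$

where $\theta=\theta(u,v,z)$ satisfies $0\le\theta\le(\lambda\sqrt{2\kappa})^{-1}=\sqrt5\,\varepsilon^{-2}$. For a smooth nondecreasing $\varphi(x,y)$, integration by parts gives

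$$
\partial_u\iint\varphi L_\pm=I(|u|<1)\iint(\Omega+\theta\,\partial_y\Gamma_\pm)\,\partial_x\varphi,
$$

$$
\partial_v\iint\varphi L_\pm=I(|v|<1)\iint(\Omega-\theta\,\partial_x\Gamma_\pm)\,\partial_y\varphi .
$$

We have $\Omega\ge0$, with $\Omega=b$ on $I_2^2$. By (A.4), both expressions are nonnegative once $Cb^2\le b$. By mollification, $\iint\varphi k_i$ is nondecreasing in $U_i^\pm$ and $V_i^\pm$ for every bounded nondecreasing $\varphi$.

Now take $\varphi,\chi,I,J$ as in Definition 2.1, and let $\Phi,\Psi$ be the conditional expectations of $\varphi,\chi$ given the latent variables. They are bounded Lipschitz functions of the variables $(U_i^\pm,V_i^\pm,\xi_i^\pm)$ with $i\in I$ and $i\in J$ respectively. Applying the preceding paragraph one subject at a time shows that both are nondecreasing in every $U$ and $V$ coordinate.

By conditional independence, $\operatorname{Cov}(\varphi,\chi)=\operatorname{Cov}(\Phi,\Psi)$. By (4.4), no derivative in a $\xi$ coordinate contributes to (2.3). Every remaining term is a negative covariance multiplied by two nonnegative derivatives. This proves (C3).

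*Distance between the samples.* By (4.2) and (4.5), the observed sample is obtained from

$$
(U_i^\pm,V_i^\pm,\xi_i^\pm\pm\omega\lambda\sqrt\kappa)_{i\le n}
$$

through a Markov kernel that does not depend on $\omega$. Passing from $\omega=0$ to $\omega=1$ amounts to shifting each $\xi_i^\pm$ by $\pm\lambda\sqrt\kappa$ and each $\zeta_i^\pm$ by $\mp\lambda$, since this leaves $U^\pm$ and $V^\pm$ unchanged. By (4.3), the squared Mahalanobis length of the shift is at most

$$
2\lambda^2\Big(\frac{n\kappa}{1-\kappa}+2\Big)\le5\lambda^2 .
$$

The Gaussian likelihood ratio therefore has second moment at most $e^{5\lambda^2}$. A Markov kernel cannot increase this moment. □

### A.5. Proof of Proposition 4.2

The new difficulty is that $X_i$ and $Y_i$ may now enter different test functions. The following lemma handles this.

**Lemma A.2.** *Divide the four variables $x,y,x',y'$ into two nonempty groups. Let $\varphi$ and $\chi$ be smooth nondecreasing functions of the first and second group respectively. Put*

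$$
\mathcal E=\sum\int_{I_2^4}\partial_a\partial_{a'}(\varphi\chi),
$$

*where the sum is over pairs $a\in\{x,y\}$, $a'\in\{x',y'\}$ that lie in different groups. Then*

$$
\Big|\int\gamma(x,y)\gamma(x',y')\,\varphi\chi\Big|\le Cc_0^2\varepsilon^3\,\mathcal E .
$$

*Proof.* For a smooth nondecreasing function $v$ of two variables, write $[v]_l=\int_{I_2^2}\partial_lv$, and let $\operatorname{osc}v$ be its oscillation on $I_1^2$. Then

$$
\operatorname{osc}v\le C([v]_1+[v]_2). \tag{A.5}
$$

To see this, take a small square in $I_2^2$ below and to the left of $I_1^2$. Translate it along the diagonal until it lies above and to the right of $I_1^2$. Along each trajectory $v$ increases by at least $\operatorname{osc}v$, and averaging over the square gives (A.5).

Next, integrate by parts and then integrate along lines parallel to the diagonal. By (4.1),

$$
\Big|\iint\gamma v\Big|\le Cc_0\varepsilon\int_{I_1^2\cap\{|x-y|\le\varepsilon\}}(\partial_1+\partial_2)v\le Cc_0\varepsilon^2\operatorname{osc}v\le Cc_0\varepsilon^2([v]_1+[v]_2). \tag{A.6}
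$$

The only property of $\Gamma$ we use is (4.1), which is symmetric in $x$ and $y$. Up to relabelling there are therefore three cases.

*Case 1: $\varphi=\varphi(x,y)$ and $\chi=\chi(x',y')$.* Here $\mathcal E=([\varphi]_1+[\varphi]_2)([\chi]_1+[\chi]_2)$. Two applications of (A.6) give the bound $Cc_0^2\varepsilon^4\mathcal E$.

*Case 2: $\varphi=\varphi(x,x',y')$ and $\chi=\chi(y)$.* Integration by parts gives

$$
\Big|\int\gamma(x,y)\chi(y)dy\Big|\le Cc_0\varepsilon\,I(x\in I_1)\int_{I_2}\chi' .
$$

Apply (A.6) to $\varphi(x,\cdot,\cdot)$ and integrate over $x$. The result is at most $Cc_0^2\varepsilon^3\mathcal E$.

*Case 3: $\varphi=\varphi(x,x')$ and $\chi=\chi(y,y')$.* After integration by parts in $x$ and $y'$, the integral is

$$
\int\partial_2\Gamma(x,y)\,\partial_1\Gamma(x',y')\,\partial_1\varphi(x,x')\,\partial_2\chi(y,y').
$$

For fixed $(x,x')$, the integral of $\partial_2\chi$ over $\{(y,y')\in I_1^2:|y-x|\le\varepsilon\}$ is at most $2\varepsilon\operatorname{osc}\chi$. With (4.1) and (A.5), this gives the bound $Cc_0^2\varepsilon^3[\varphi]_1([\chi]_1+[\chi]_2)$. Exchanging the primed and unprimed variables gives the same bound with $[\varphi]_2$ in place of $[\varphi]_1$. Finally,

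$$
\min([\varphi]_1,[\varphi]_2)\,([\chi]_1+[\chi]_2)\le[\varphi]_1[\chi]_2+[\varphi]_2[\chi]_1=\mathcal E.\qquad\square
$$

We now prove the proposition.

*Marginal laws.* For small $b$ and $c_0$, (4.6) is a density with marginals $f^u\ge f_0/2$ and $g^v\ge g_0/2$. The variables $U_i,V_i,\zeta_i$ are independent and $E\tau_\omega(\zeta_i)=0$. Thus $W_i$ has density $f_\omega\otimes g_\omega$. The sequence is stationary.

*Derivatives of the kernel.* We have $\partial_uk=-\partial_xJ_x$, where

$$
J_x=b\,m(u)\vartheta_2(x)g^v(y)-m'(u)m(v)\tau_\omega(z)\,\partial_y\Gamma .
$$

Similarly $\partial_vk=-\partial_yJ_y$, with the roles of the coordinates exchanged. Recall that $0<m\le1$ and $|m'|\le2m$. When $c_0/b$ is small, $J_x$ and $J_y$ are therefore nonnegative everywhere, and at least $cb\,m(u)m(v)$ on $I_2^2$. Also $\partial_zk=m(u)m(v)\tau_\omega'(z)\gamma$, with $|\tau'_\omega|\le C$.

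*Negative association.* Divide the variables $X_1,Y_1,\dots,X_N,Y_N$ into two groups. Let $\varphi,\chi$ be bounded nondecreasing functions of the respective groups. The variables have a joint density, so by mollification we may assume that $\varphi,\chi$ are smooth with bounded derivatives. Let $\Phi=\int\varphi\chi\prod_ik(U_i,V_i,\zeta_i)$, regarded as a function of the latent variables.

Call subject $i$ *split* if $X_i$ and $Y_i$ lie in different groups. Partition the latent variables into blocks as follows.

- $U_i$ joins the group of $X_i$, and $V_i$ joins the group of $Y_i$.
- If $i$ is not split, $\zeta_i$ joins the group of $W_i$.
- If $i$ is split, $\zeta_i$ forms a block by itself.

Let $\Sigma$ be the covariance matrix of the latent variables, and $\Sigma^0$ its block diagonal part. In the notation of (2.4), $E_1\Phi=E(\varphi\chi)$.

Under $\Sigma^0$, averaging over $\zeta_i$ replaces the kernel of each split subject by $f^{U_i}\otimes g^{V_i}$. The integral then factors into the conditional expectations of $\varphi$ and $\chi$. These depend on independent blocks, each of which has its original law. Hence $E_0\Phi=E\varphi\,E\chi$.

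It remains to show that the sum in (2.4) is nonpositive pointwise. Entries of $\Sigma-\Sigma^0$ within one subject vanish. Fix $i<j$, all latent values, and all $W_l$ with $l\ne i,j$. If the four coordinates of $W_i,W_j$ lie in one group, the pair $(i,j)$ contributes nothing. Otherwise put

$$
m_{ij}=\rho^{|i-j|}m(u_i)m(v_i)m(u_j)m(v_j).
$$

Let $a$ be a coordinate of $W_i$ and $a'$ a coordinate of $W_j$ in the other group. After integration by parts, the corresponding $U$ or $V$ derivatives contribute

$$
-\kappa\rho^{|i-j|}\int J_aJ_{a'}\,\partial_a\partial_{a'}(\varphi\chi).
$$

Here $\partial_a\partial_{a'}(\varphi\chi)$ is a product of first derivatives of $\varphi$ and $\chi$, so it is nonnegative. These terms total at most $-cb^2\kappa\,m_{ij}\mathcal E$.

By Lemma A.2, the $(\zeta_i,\zeta_j)$ term is at most $Cc_0^2\varepsilon^3m_{ij}\mathcal E$. Since $\varepsilon^3=10\kappa$, the total is nonpositive when $c_0/b$ is small. Integrating over the other $W_l$ and summing over pairs proves $\operatorname{Cov}(\varphi,\chi)\le0$.

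*Distance between the samples.* The covariance matrix of $(U_i,V_i)_{i\le n}$ is within $2n\kappa=1/5$ of the identity in Frobenius norm. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence of this vector from the standard normal law is at most $1/50$. By Pinsker's inequality, replacing it by a standard normal vector changes each $Q_\omega$ by at most $1/10$ in total variation.

After this replacement, the $W_i$ are independent given $\zeta$, with densities

$$
f_\omega\otimes g_\omega-\omega\gamma+\bar a^{-1}\tanh(\zeta_i+\omega)\,\gamma .
$$

By (4.2), the sample is then obtained from $(\zeta_i+\omega)_{i\le n}$ through a kernel that does not depend on $\omega$. By (4.3) and Pinsker's inequality, the two resulting laws are within $1/\sqrt2$ of each other. The total distance is at most $1/5+1/\sqrt2<0.91$. □

### A.6. Lower bounds in Theorems 3.1–3.3

Suppose the targets $\theta_0,\theta_1$ under the two laws lie at distance $\varrho$ in a Hilbert space. Let $\mathcal R_0,\mathcal R_1$ be the corresponding quadratic risks of an estimator $T_n$.

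In Example 1, take expectations under $Q_1$ in $\varrho\le\|T_n-\theta_1\|+\|T_n-\theta_0\|$ and apply the Cauchy–Schwarz inequality. This gives a form of the constrained risk inequality of Brown and Low (1996):

$$
\varrho\le\mathcal R_1^{1/2}+e^{5\lambda^2/2}\,\mathcal R_0^{1/2}. \tag{A.7}
$$

In Example 2, Le Cam's two-point argument gives

$$
\mathcal R_0+\mathcal R_1\ge\frac{\varrho^2}2\int\min(dQ_0,dQ_1)\ge\frac{\varrho^2}{25}. \tag{A.8}
$$

*Derivatives.* Given $\varepsilon$, choose $j$ with $2^{-js}\asymp\varepsilon$. Let

$$
h(x)=c_2\,\varepsilon\sum_k\psi(2^jx-k),
$$

where the sum is over at least $c2^j$ interior wavelets with disjoint supports in $I_0$. Since $s\ge1$, we have $\varepsilon2^j\le C$. For a small constant $c_2$, the function $h$ is therefore $\varepsilon$-admissible, and

$$
\|h\|_{B^s_{p,q}}\le Cc_2\varepsilon2^{js}\le M/2 .
$$

Both $f_0$ and $f_1$ then lie in the Besov ball, and

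$$
\varrho^2=\int(h^{(d)})^2\asymp\varepsilon^22^{2jd}\asymp\varepsilon^{2(s-d)/s}.
$$

With $\lambda=1$ and $\varepsilon=n^{-1/4}$, (A.7) proves Theorem 3.1(ii). With $\varepsilon=n^{-1/3}$, (A.8) proves Theorem 3.3(ii).

*Adaptation.* Choose $f_0$ to lie in the ball of smoothness $s'$ as well, and take $\lambda^2=(\nu/5)\log n$ in Example 1. Then $\varrho^2\asymp(\log n/n)^{(s-d)/(2s)}$. The hypothesis of Theorem 3.2(ii) gives

$$
e^{5\lambda^2}\mathcal R_0=O(n^{-(s-d)/(2s)})=o(\varrho^2).
$$

By (A.7), $\mathcal R_1\ge(1-o(1))\varrho^2$, which proves Theorem 3.2(ii).

*Survival probabilities.* Choose $I_0$ with $t$ in its interior. Take $h=c_2\varepsilon h_0$, where $h_0$ is a fixed infinitely differentiable function supported in $I_0$, with $\int h_0=0$ and $\int_0^th_0\ne0$. Then $f_1$ and $g_1$ are infinitely differentiable, and $\varrho=|F_1(t)-F_0(t)|\asymp\varepsilon$.

Inequality (A.7) with $\lambda=1$ gives the lower bound $cn^{-1/2}$ in $\mathcal N_{\rm iid}$, and hence in $\mathcal N$. Inequality (A.8) gives $cn^{-2/3}$ in $\mathcal N_{\rm full}$. This completes the proof of Theorem 3.3. □
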